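# The Price of Not Knowing How to Mix Heuristics in Evolutionary Multi-objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Mixing low-level heuristics can make a multi-objective evolutionary algorithm exponentially faster, but the mixing probabilities may have to be fitted to the problem. We determine the worst-case cost of not knowing them. Consider a constant number $k$ of heuristics, and let $T$ be the time in which the best fixed mixture finds the Pareto front with probability $1/2$. First, a parameter-free hyper-heuristic with restarts solves every problem in expected time $\tilde O(T^{(k+1)/2})$. Second, no black-box algorithm achieves a smaller exponent. We prove this for $k$ mutation operators, for two selection mechanisms and for two acceptance strategies of GSEMO, on constructed bi-objective functions with $n$ bits, at most $n+4$ objective vectors, and $T$ up to $2^{\Theta(\sqrt n)}$. Third, for symmetric mutation and polynomially many objective vectors, this cost arises only with several objectives: with one objective, the same hyper-heuristic needs just $T\cdot\mathrm{poly}(n,\log T)$ evaluations. That bound extends to any number of objectives if selection depends only on objective vectors and the only solution of equal fitness that an offspring may replace is its parent.

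## 1 Introduction

A selection hyper-heuristic decides which of several low-level heuristics is applied in each step of a search. Its purpose is generality: one selection method should work on many problems without being tuned for each [5].

Running time analysis of hyper-heuristics began with a single objective. He et al. [11] compared mixed and pure strategies. Lehre and Özcan [14] showed that mixing can be necessary and that the mixing distribution matters. Alanazi and Lehre [1] analyzed classical learning mechanisms. Lissovoi et al. [15] proved that a random gradient mechanism reaches the best time achievable with its operators on LeadingOnes. Doerr et al. [7] obtained this with a self-adjusting learning period, and Oliveto et al. [17] with reinforcement learning. Bendahi et al. [2] obtained large speed-ups on jump functions by switching acceptance operators. The running time guarantees for learning in these works concern particular benchmarks.

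For multi-objective optimization, Qian, Tang and Zhou [18] proved that mixing can speed up GSEMO exponentially in each of its three components: selection, mutation and acceptance. Two of their three selection methods were designed for the function at hand. One uses the mixing probability $1-1/n^3$, and the other is a special rule for ties, which we call *parent-aware acceptance*. They concluded from experiments that the choice of the selection method is important. This leaves the question behind the whole approach open. If some mixture of the given heuristics solves a problem in time $T$, how fast can it be solved by a method that does not know the mixture?

In this paper, we answer this question for a constant number $k$ of heuristics and fixed mixing probabilities. Here $T$ is the time in which the best mixture succeeds with probability $1/2$.

- One parameter-free hyper-heuristic with restarts needs expected time $\tilde O(T^{(k+1)/2})$, for all problems and all heuristics (Theorem 1).
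- The exponent is optimal among all black-box algorithms, so no learning mechanism improves it. This holds for the operators that flip $1,\dots,k$ bits, for a pair of selection mechanisms and for a pair of acceptance strategies (Theorems 3–5).
- For *reversible* heuristics and functions with $V$ objective vectors, the same hyper-heuristic loses only a factor $\mathrm{poly}(n,V,\log T)$ (Theorem 2). This covers the (1+1)-EA with any symmetric mutation operators. It also covers GSEMO with such operators and parent-aware acceptance.

Our hard functions have $V\le n+4$. Among such functions, a second objective therefore raises the worst-case overhead of choosing mutation operators from polynomial to $2^{\Omega(\sqrt n)}$, and the tie rule of [18] makes it polynomial again. Table 1 gives an overview. To our knowledge, neither tight bounds of this kind nor such a separation were known.

**Table 1.** Worst-case expected time without knowing the mixture, up to factors $\mathrm{poly}(n)$, for $V\le n+4$ and $n^{k+3}\le T\le 2^{\sqrt n/(4k)}$.

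| Mixed heuristics | Setting | Time |
|---|---|---|
| $1$- to $k$-bit mutation | one objective | at most $T$ |
| $1$- to $k$-bit mutation | two objectives, parent-aware acceptance | at most $T$ |
| $1$- to $k$-bit mutation | two objectives, elitist acceptance | $T^{(k+1)/2}$ |
| two greedy selections | two objectives, parent-aware acceptance | at most $T$ |
| two greedy selections | two objectives, elitist acceptance | $T^{3/2}$ |
| strict and elitist, or strict and parent-aware acceptance | two objectives | at most $T$ |
| elitist and parent-aware acceptance | two objectives | $T^{3/2}$ |

Several ingredients come from earlier work. Our algorithm combines restarts in the manner of Luby et al. [16] with heavy-tailed parameter choices [6], and the factor $T^{(k-1)/2}$ is familiar from universal coding [13]. Entropy has been used to compare distributions of random walks [3,21], and divergences between two diffusions have been bounded by differentiating in time [4]. Friedrich et al. [9] discovered that one solution of GSEMO can reset the plateau walk of another. We turn these resets into directed motion, as in a Brownian ratchet [19], and we use long paths [12,20] and the needle argument of black-box complexity [8].

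Section 2 fixes the setting. Sections 3 and 4 prove the upper bounds. Section 5 constructs the hard functions, Sections 6–8 apply them to the three components of GSEMO, and Section 9 concludes.

## 2 Preliminaries

We maximize $f:\{0,1\}^n\to\mathbb R^m$ and write $V$ for the number of its distinct objective vectors.

**Definition 1 (Domination).** *A solution $x$ weakly dominates $y$ if $f_i(x)\ge f_i(y)$ for all $i$. It dominates $y$ if also $f(x)\ne f(y)$. The Pareto front is the set of objective vectors of the solutions that are not dominated by any solution.*

A low-level heuristic consists of a selection mechanism, a mutation operator and an acceptance strategy. It may have memory, like the fair selection mechanisms of [10,18]. Algorithm 1 mixes $k\ge2$ heuristics according to a probability vector $p$. Throughout, $k$ is a constant.

**Algorithm 1** GSEMO$_p$

```
1: P ← {x} for a uniformly random string x
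2: repeat
3:    draw heuristic i with probability p_i, and use it in lines 4–6
4:    [Selection]  choose a parent x from P
5:    [Mutation]   create x' from x and evaluate it
6:    [Acceptance] update P with x'
```

We consider three acceptance strategies. All reject $x'$ if a member of $P$ dominates it. If no member weakly dominates $x'$, all insert $x'$ and delete the members that it dominates. They differ only when $f(x')=f(z)$ for some $z\in P$:

- **elitist acceptance:** $x'$ replaces $z$.
- **strict acceptance:** $x'$ is rejected.
- **parent-aware acceptance:** $x'$ replaces $z$ if $z$ is its parent, and is rejected otherwise. This is the rule of GSEMO$_{mixed}$ in [18].

Components that are not specified are those of the standard GSEMO: uniform selection, flipping each bit with probability $1/n$, and elitist acceptance. For $m=1$ the population is one solution, and elitist and parent-aware acceptance coincide.

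The running time of an algorithm is the number of evaluations until every vector of the Pareto front has been seen. Under the three strategies, this is the moment from which $P$ covers the front. A black-box algorithm is any randomized algorithm that accesses $f$ only through evaluations.

**Definition 2 (Tuned Time).** *The tuned time of $f$ is the least integer $T\ge2$ such that, for some $p$, GSEMO$_p$ finds the Pareto front within $T$ iterations with probability at least $1/2$.*

By Markov's inequality, the tuned time is at most twice the expected running time of any GSEMO$_p$. Conversely, restarting the best GSEMO$_p$ every $T$ iterations gives expected time $O(T)$.

Two positive probability vectors $p,q$ are *$\varepsilon$-close* if $e^{-\varepsilon}\le q_i/p_i\le e^{\varepsilon}$ for all $i$.

## 3 Mixing Arbitrary Heuristics

In this section, the heuristics are unrestricted. The random mixture hyper-heuristic (RMHH) draws a mixture, keeps it for a whole run, and then restarts. It knows neither $T$ nor $V$.

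**Algorithm 2** RMHH

```
1: for r = 1, 2, 3, ... do
2:    draw w_1, ..., w_{k-1} independently with density 1/(π(1+w²)); w_k ← 0
3:    q_i ← exp(w_i) / (exp(w_1) + ... + exp(w_k)) for all i
4:    t_r ← the largest power of two that divides r
5:    run GSEMO_q from scratch for t_r iterations
6:    archive the non-dominated solutions found so far
```

Theorem 1 shows that RMHH is polynomial whenever some mixture is. For example, it solves the function ZPLG of [18] in polynomial time without being given the probability $1-1/n^3$. The idea is that a run of length $T$ cannot distinguish mixtures that are much closer than $1/\sqrt T$.

Let $p$ attain the tuned time $T$, and put $\tilde p_i=(1-\frac1{10T})p_i+\frac1{10kT}$. The runs with $p$ and $\tilde p$ can be coupled to agree for $T$ iterations with probability at least $0.9$. Hence GSEMO$_{\tilde p}$ succeeds within $T$ iterations with probability at least $0.4$.

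**Lemma 1.** *Let $0<\varepsilon\le1$. Suppose that, for every $q$ that is $\varepsilon$-close to $\tilde p$, GSEMO$_q$ succeeds within $300T$ iterations with probability at least $0.1$. Then the expected running time of RMHH is $O(T\varepsilon^{-(k-1)}\log^{2k-2}T\cdot\log(T/\varepsilon))$.*

*Proof.* The numbers $w_i^*=\ln(\tilde p_i/\tilde p_k)$ satisfy $|w_i^*|\le\ln(10kT)$. If $|w_i-w_i^*|\le\varepsilon/2$ for all $i<k$, then $q$ is $\varepsilon$-close to $\tilde p$. So each run with $t_r\ge300T$ succeeds independently with probability at least $s=\Omega((\varepsilon/\log^2T)^{k-1})$.

Let $t$ be the power of two in $[300T,600T)$. The runs $t,2t,3t,\dots$ are long enough, so the index $R$ of the first successful run is stochastically at most $t$ times a geometric variable with mean $1/s$. Each power of two contributes at most $R$ to $t_1+\dots+t_R$. The first $R$ runs therefore use at most $R(2+\log_2R)$ evaluations, which is $O((t/s)\log(t/s))$ in expectation. □

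**Theorem 1.** *For any $k$ heuristics and any function with tuned time $T$, the expected running time of RMHH is $O(T^{(k+1)/2}\log^{2k-1}T)$.*

*Proof.* Let $q$ be $\varepsilon$-close to $\tilde p$ with $\varepsilon=1/(10\sqrt T)$. The Kullback–Leibler divergence of $q$ from $\tilde p$ is at most $\sum_i(q_i-\tilde p_i)^2/\tilde p_i\le4\varepsilon^2$. By Pinsker's inequality, the sequences of the first $T$ chosen heuristics have total variation distance at most $\varepsilon\sqrt{2T}<0.15$. Given this sequence, the distribution of the run does not depend on the mixture. Thus GSEMO$_q$ succeeds within $T$ iterations with probability at least $0.25$, and Lemma 1 applies. □

## 4 Mixing Reversible Heuristics

In this section, we use heuristics of the following kind.

**Definition 3 (Reversible Heuristic).** *A heuristic is reversible if*

1. *the probability of selecting $x\in P$ depends only on $f(x)$ and the set $f(P)$;*
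2. *mutation is memoryless, and turns $x$ into $y$ with the same probability as $y$ into $x$;*
3. *acceptance is strict or parent-aware.*

Standard bit mutation with any rate, and flipping a fixed number of random bits, satisfy the second condition. For $m=1$, the first condition is void and elitist acceptance satisfies the third.

Call a transition $P\to Q\neq P$ *neutral* if $f(P)=f(Q)$, and an *advance* otherwise. The set of vectors weakly dominated by the population never shrinks, and an advance inserts a vector from outside this set. So a run has fewer than $V$ advances, and they delete fewer than $V$ solutions in total. Under a reversible heuristic, a neutral transition replaces a parent by its offspring and has the same probability as its reverse.

Theorem 2 shows that the overhead is now only polylogarithmic in $T$. The idea is that neutral transitions can separate two similar mixtures only while they produce entropy, and a population can hold little entropy.

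**Lemma 2.** *Let the heuristics be reversible, let $p,q$ be $\varepsilon$-close with $\varepsilon\le1$, and let $\tau\ge1$. After a Poisson number of iterations with mean $\tau$, the populations of GSEMO$_p$ and GSEMO$_q$ have total variation distance at most $3\varepsilon\sqrt{V(n+\ln\tau)}$.*

*Proof.* Perform the iterations at the times of a Poisson process of rate 1. This gives two continuous-time chains on the same finite set of reachable populations, with rates $c(P,Q),c'(P,Q)\le1$. Their distributions $u(t),v(t)$ agree at $t=0$ and are positive for $t>0$. For a possible transition, write $c=\bar c(1+\delta)$ and $c'=\bar c(1-\delta)$. Then $|\delta|\le\tanh(\varepsilon/2)\le\varepsilon/2$ and $\bar c\le2\min\{c,c'\}$.

*Step 1: growth of the distance.* Let $s_P=u_P+v_P$, $h_P=(u_P-v_P)/s_P$ and $\Delta=\sum_Ps_Ph_P^2$. By Cauchy–Schwarz, the total variation distance is at most $\sqrt{\Delta/2}$. We have $\partial\Delta/\partial u_P=2h_P-h_P^2$ and $\partial\Delta/\partial v_P=-2h_P-h_P^2$. Put $g=h_Q-h_P$ and $\eta=h_P+h_Q\in[-2,2]$. The transition $P\to Q$ contributes to $d\Delta/dt$ the amount

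$$g\big[(2-\eta)c\,u_P-(2+\eta)c'v_P\big]=\bar c\Big(-s_Pg^2+\delta g\big[(2-\eta)u_P+(2+\eta)v_P\big]\Big).\tag{1}$$

We use $-ag^2+bg\le b^2/(4a)$. For an advance, the bracket on the right is at most $4s_P$, so (1) is at most $\varepsilon^2\bar cs_P\le2\varepsilon^2(cu_P+c'v_P)$. The sum of $cu_P$ over all advances, integrated over $[0,\tau]$, is the expected number of advances, and likewise for $c'v_P$. So advances contribute at most $4\varepsilon^2V$ to $\Delta(\tau)$.

A neutral transition and its reverse have the same $\bar c$ and $\delta$. Together they contribute

$$\bar c\Big(-(s_P+s_Q)g^2+\delta g\big[(2-\eta)(u_P-u_Q)+(2+\eta)(v_P-v_Q)\big]\Big)\le\varepsilon^2\bar c\,\frac{(u_P-u_Q)^2+(v_P-v_Q)^2}{s_P+s_Q}.$$

Define $I_u=\sum c(P,Q)(u_P-u_Q)\ln(u_P/u_Q)$, summed over unordered neutral pairs, and define $I_v$ likewise with $c'$ and $v$. Since $2(a-b)^2/(a+b)\le(a-b)\ln(a/b)$ for $a,b>0$, we obtain

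$$\Delta(\tau)\le\varepsilon^2\Big(4V+\int_0^\tau(I_u+I_v)\,dt\Big).\tag{2}$$

*Step 2: the entropy budget.* Differentiating the entropy $H=-\sum_Pu_P\ln u_P$ gives

$$I_u=\frac{dH}{dt}+\sum_{\text{advances }P\to Q}c(P,Q)\,u_P\ln\frac{u_Q}{u_P}.$$

Give an advance that deletes $j$ solutions the weight $\omega(P,Q)=4^{-n(j+1)}$. Given $Q$, the population $P$ is determined by the inserted string and the $j$ deleted strings. Hence $\sum_P\omega(P,Q)\le\sum_{j\ge0}2^{-n(j+1)}\le1$. From $\ln z\le z$ we get

$$\ln\frac{u_Q}{u_P}\le\ln\frac\tau\omega+\frac{\omega\,u_Q}{\tau\,u_P}.$$

Multiply by $cu_P$, sum over the advances and integrate. The second term gives at most 1. The first gives the expected sum of $\ln(\tau/\omega)$ over the advances of a run. The numbers $j+1$ add up to at most $2V$, so this is at most $V\ln\tau+4nV\ln2$. There are at most $2^{nV}$ populations, so $H(\tau)-H(0)\le nV\ln2$. Altogether,

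$$\int_0^\tau I_u\,dt\le5nV\ln2+V\ln\tau+1\le4.5\,V(n+\ln\tau).$$

The same holds for $I_v$. By (2), $\Delta(\tau)\le13\varepsilon^2V(n+\ln\tau)$, which proves the lemma. □

**Theorem 2.** *For any $k$ reversible heuristics and any function with $V$ objective vectors and tuned time $T$, the expected running time of RMHH is*

$$O\big(T\cdot(V(n+\log T))^{(k-1)/2}\log^{2k-1}T\big).$$

*Proof.* If $V(n+\log T)\ge T$, apply Theorem 1. Otherwise, let $\tau=10T$ and $\varepsilon=1/(30\sqrt{V(n+\ln\tau)})$. By Chebyshev's inequality, a Poisson variable with mean $\tau$ is below $T$ with probability less than $0.07$. So GSEMO$_{\tilde p}$ covers the front at time $\tau$ with probability at least $0.37$. By Lemma 2, GSEMO$_q$ does so with probability at least $0.27$ for every $\varepsilon$-close $q$. The Poisson variable exceeds $300T$ with probability at most $0.1$, and Lemma 1 applies. □

## 5 Steering on a Plateau

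In this section, we show how elitist acceptance breaks the bound of Theorem 2. Our goal is the following property.

**Definition 4 (Hard to Mix).** *A set of $k$ heuristics is hard to mix if the following holds for all large $n$ and all $T$ with $n^{k+3}\le T\le2^{\sqrt n/(4k)}$. There is a set of bi-objective functions on $\{0,1\}^n$, each with $V\le n+4$ and tuned time at most $T$, such that every black-box algorithm has expected running time*

$$\Omega\big(n^{-1/2}(T/n^k)^{(k+1)/2}\big)$$

*on one of them.*

We build two interleaved plateaus with incomparable objective vectors. The two solutions on them overwrite each other and thereby travel at constant speed through a copy of $\mathbb Z^k$. The mixture determines their direction. Up to factors $\mathrm{poly}(n)$, it can be used to aim at any of $T^{(k-1)/2}$ directions, and each direction offers $T$ hiding places for a Pareto optimal solution.

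### 5.1 The Ratchet

Distances in $\mathbb Z^k$ are Manhattan distances, written $|z-z'|$.

**Definition 5 (Ratchet Graph).** *Given integers $1\le\ell_1,\dots,\ell_k\le\ell$, put $D_i=4\ell+\ell_i$. The hubs are the points of $\Lambda=D_1\mathbb Z\times\dots\times D_k\mathbb Z$. For each hub $h$ and direction $i$, the graph contains the path through the points $h+te_i$ with the following colors:*

| $t$ | $0$ | $\ell$ | $2\ell$ | $3\ell$ | $3\ell+\ell_i$ | $D_i$ |
|---|---|---|---|---|---|---|
| name | hub | $a_1$ | relay | $a_2$ | $a_3$ | next hub |
| color | $B$ | $A$ | $B$ | $A$ | $A$ | $B$ |

*The graph $\Gamma_k$ has $\ell=k$ and $\ell_i=i$. The graph $\Gamma'$ has $k=2$ and $\ell=\ell_1=\ell_2=1$, and it also has a leaf $h+(1,2)$ of color $A$ attached to each relay $h+(0,2)$.*

In both graphs, two distinct vertices are adjacent exactly if their distance is at most $\ell$. For $\Gamma'$ this is immediate. In $\Gamma_k$, a vertex has at most one coordinate $i$ outside $D_i\mathbb Z$, and that coordinate is at least $\ell$ away from $D_i\mathbb Z$. So vertices that do not share a line of the grid are more than $\ell$ apart. On a common line, two consecutive edges have total length more than $\ell$.

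The *token chain* keeps one token on an $A$-vertex and one on a $B$-vertex. It is specified by an array of rates $r_{XY}(j)$ with $X,Y\in\{A,B\}$ and $j\ge1$. In one step, a token of color $X$ on $z$ generates the vertex $z'\ne z$ of color $Y$ with probability $r_{XY}(|z-z'|)$. The token of color $Y$ is then put on $z'$, and we call this a *move* of length $|z-z'|$. These events are mutually exclusive, and with the remaining probability nothing happens. The array is *$C$-bounded* if these probabilities always sum to at most 1, $r_{XY}(j)\le C2^{-j}$ for all $j$, and $r_{XY}(j)\ge1/C$ for $j\le\ell$.

A state is a *home* if the tokens are on a hub $h$ and on $h+\ell e_1$. An *excursion* runs from one visit of a home to the next, and its displacement is the difference of the two hubs. By periodicity, excursions are independent and identically distributed up to translation. Let $\xi(r)\in\mathbb R^k$ be their mean displacement.

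**Lemma 3.** *Over all $C$-bounded arrays, the number $N$ of steps of an excursion and the total length $Y$ of its moves have uniformly bounded second moments. Moreover, $\xi(r)$ is continuous with respect to entrywise convergence.*

*Proof.* From any vertex, some walk of at most four edges ends with a hub $h$ followed by $h+\ell e_1$. Generating its vertices in order leads to a home. So from any state, a home is reached within four steps with probability at least $C^{-4}$, and $N$ has a uniform exponential tail.

The length $Y_t$ of the move in step $t$ has a bounded conditional second moment, because $r_{XY}(j)\le C2^{-j}$. The event $N\ge t$ is determined before step $t$. Hence $\|Y\|_2\le\sum_t\|Y_t\mathbf 1_{N\ge t}\|_2=O(\sum_t\Pr[N\ge t]^{1/2})=O(1)$.

Every vertex occupied during an excursion is within distance $\ell+Y$ of its first hub. Only finitely many excursions have $N,Y\le t$, and their probabilities are continuous in $r$. By Cauchy–Schwarz, the contribution of the others to $\xi$ tends to 0 uniformly as $t\to\infty$. □

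The $B$-token pulls the $A$-token back to its own neighbors, at a rate proportional to its degree. Going forward, the stretch $a_2,a_3$ is crossed against the weak pull of a relay. Going backward, it is crossed against the strong pull of a hub. The resulting drift can be computed exactly.

**Lemma 4.** *Let $r$ be $C$-bounded with $r_{XY}(j)=0$ for $j>\ell$. Put $\alpha_i=r_{AA}(\ell_i)$, $\beta=r_{AB}(\ell)$, $\gamma=r_{BA}(\ell)$ and $G=2k\gamma$. Let $g_i$ be $\gamma$ times the degree of the relays in direction $i$. Then, for some $\zeta>0$ independent of $i$,*

$$\xi_i=\zeta\,\frac{D_i(G-g_i)}{W(\alpha_i,g_i)}>0,$$

*where, with $U=G+2\alpha+\beta$ and $U'=g+2\alpha+\beta$,*

$$W(\alpha,g)=\frac{UU'}{\alpha\beta}+U\Big(\frac1G+\frac1\beta+\frac2g\Big)+\frac{U'}G.$$

*Proof.* All moves follow edges. So in every state reachable from a home, the $A$-token lies in a component of $A$-vertices adjacent to the $B$-token. Modulo $\Lambda$, these states form a finite irreducible chain. Consider its stationary distribution.

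Fix a direction $i$ and drop the index. For $j=1,2,3$, let $y_j$ be the probability that the tokens are on the relay and on $a_j$. Let $x_j$ be the probability that they are on $a_j$ and on the hub adjacent to the component of $a_j$. Define $\Phi,\varphi>0$ by $G\Phi=\gamma\Pr[B\text{-token on a hub}]$ and $g\varphi=\gamma\Pr[B\text{-token on a relay of direction }i]$. Note that $\Phi$ does not depend on $i$. Counting on both sides the pulls that leave the state unchanged, the balance equations are

$$\begin{aligned}
(G+\beta)x_1&=G\Phi+\beta y_1, &(g+\beta)y_1&=g\varphi+\beta x_1,\\
(g+\alpha)y_2&=g\varphi+\alpha y_3+\beta x_2,\qquad &(g+\alpha+\beta)y_3&=\alpha y_2,\\
(G+\alpha)x_3&=G\Phi+\alpha x_2+\beta y_3, &(G+\alpha+\beta)x_2&=\alpha x_3.
\end{aligned}$$

By stationarity, the net flow of the $B$-token from the hub to the relay equals its net flow from the relay to the next hub. Call it $J=\beta(x_1-y_1)=\beta(y_3-x_2)$.

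The first row gives $x_1=\Phi-J/G$ and $y_1=\varphi+J/g$. Hence $\varphi=\Phi-J(1/G+1/\beta+1/g)$. The second row gives $y_3U'/\alpha=y_2+y_3=\varphi-J/g$. The third gives $x_2U/\alpha=x_2+x_3=\Phi+J/G$. Therefore

$$\frac J{\alpha\beta}=\frac{\Phi-J(1/G+1/\beta+2/g)}{U'}-\frac{\Phi+J/G}U.$$

Multiplying by $UU'$ yields $J=\Phi(G-g)/W(\alpha,g)$. This is positive, since hubs have degree $2k\ge4$ and relays have degree at most 3. By the ergodic theorem, the long-run velocity in direction $i$ is $D_iJ$. By the law of large numbers for excursions, it is also $\xi_i/E[N]$. Take $\zeta=\Phi E[N]$. □

### 5.2 The Hard Functions

Let $\kappa=\lfloor\sqrt n\rfloor$, $\nu=\lfloor\sqrt n/(2k)\rfloor$ and $M=2^\nu$. For large $n$, there is an injective map $\psi$ from the integer points of $[-M,M]^k$ to $\{0,1\}^n$ such that $\psi(0)=0^n$, all 1-bits lie in the first $n/2$ positions, and the Hamming distance $d_H$ satisfies

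$$\min\{d_H(\psi(z),\psi(z')),\kappa\}=\min\{|z-z'|,\kappa\}.\tag{3}$$

This is a product of long paths. To construct it, take a Hamiltonian path along the edges of the cube $[0,\kappa]^\nu$ and divide it into $\kappa(2^\nu-1)\ge2M$ unit steps. For points on the same or consecutive edges, the Manhattan distance equals the distance along the path. Points on disjoint edges differ by $\kappa$ in some coordinate and are at least $\kappa$ apart along the path. Write each coordinate $t$ as $1^t0^{\kappa-t}$. Number $2M+1$ consecutive points $-M,\dots,M$, and XOR them with the point numbered 0. Encode each coordinate of $z$ in this way, using $k\kappa\nu\le n/2$ bits in total, and pad with zeros.

**Definition 6 (PR).** *For a ratchet graph and a set $Z$ of its vertices in $[-M,M]^k$, the plateau ratchet function is*

$$PR_Z(x)=\begin{cases}(n+2,n+2)&x=\psi(z),\ z\in Z\\(n+3,n+1)&x=\psi(z),\ z\notin Z\text{ a vertex of color }A\\(n+1,n+3)&x=\psi(z),\ z\notin Z\text{ a vertex of color }B\\(|x|_0,|x|_0)&\text{otherwise,}\end{cases}$$

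*where $|x|_0$ is the number of 0-bits.*

Thus $V\le n+4$. For the sets $Z$ used below, the first three vectors form the Pareto front. We identify vertices with their strings.

Call a mixture *regular* if its iterations on $PR_\emptyset$ have the following form, with independent choices. When both colors are present, the parent has color $X$ with probability $\sigma_X$. The offspring is any given string at Hamming distance $j$ with probability $\mu_j$. A tie with the parent is accepted, and a tie with the other solution is accepted with probability $\theta$. In addition, for a constant $C$ independent of $n$,

$$\sigma_A,\sigma_B,\theta\ge\tfrac1C,\qquad\mu_1\ge\tfrac{n^{-k}}C,\qquad\mu_j\ge\tfrac{\mu_1}C\ \ (1\le j\le\ell),\qquad\mu_j\le C2^{-j}\mu_1\ \ (j\ge1),$$

and the probability of flipping at least $\kappa$ bits is at most $1/\kappa!$.

Let $\rho=C'\mu_1$ for a sufficiently large constant $C'$. Since $\mu_1\le1/n$, we have $\rho\le1$ for large $n$. The *array of the mixture* is $r_{XX}(j)=\sigma_X\mu_j/\rho$ and $r_{XY}(j)=\theta\sigma_X\mu_j/\rho$ for $X\ne Y$ and $j<\kappa$, and it is zero for $j\ge\kappa$. It is bounded with a constant independent of $n$.

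**Lemma 5.** *Fix a ratchet graph, a constant $c>0$ and a compact box $S\subset(0,\infty)^{k-1}$ with nonempty interior. Suppose that for all large $n$ and every $s\in S$ there is a regular mixture, with a common constant $C$, whose array satisfies $\xi_k\ge c$ and $\xi=\xi_k\cdot(s,1)$. Then the heuristics are hard to mix.*

*Proof.* Let $L=\lfloor T/(C_1n^k)\rfloor$ for a large constant $C_1$. Then $n^2\le L\le T$ and $M\ge T^2/2$. Fix $s\in S$ and consider its mixture on $PR_\emptyset$. With probability $1-T/\kappa!=1-o(1)$, none of the first $T$ iterations flips $\kappa$ or more bits. We divide the run into three phases.

*Phase 1: finding a vertex.* Until a vertex is evaluated, the run agrees with a run on the function $(|x|_0,|x|_0)$. There, a solution with $i$ 1-bits improves with probability at least $i\mu_1$. So the hub $0^n$ is reached in $O(n^k\log n)$ expected iterations, and within $n^{k+1}$ iterations with probability $1-o(1)$.

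That run is invariant under permutations of the positions. An evaluated string with $j\ge\kappa$ 1-bits therefore has all of them in the first half with probability at most $2^{-\kappa}$. By a union bound and (3), with probability $1-o(1)$ the first evaluated vertex is found within $n^{k+1}$ iterations and has distance less than $\kappa$ from the origin.

*Phase 2: reaching a home.* From now on, the population consists of vertices. By (3), once both colors are present, each iteration performs one step of the token chain with probability $\rho$ and does nothing otherwise. This coupling is valid until a mutation flips at least $\kappa$ bits or a token comes within distance $\kappa$ of the boundary of $[-M,M]^k$. While only one color is present, we can define steps in the same way, and each move along an edge still has constant probability per step. As in Lemma 3, a home is reached within $\sqrt n$ steps with probability $1-o(1)$. Up to then, all occupied vertices are within distance $2n\le2\sqrt L$ of the origin.

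*Phase 3: travelling.* Consider the next $N_0=\lceil3L/c\rceil$ excursions. By Lemma 3, there is a constant $K$ such that each of the following events has probability at least $0.9$.

- For all $t\le N_0$, the first $t$ displacements sum to within $K\sqrt L$ of $t\xi$. This is Kolmogorov's inequality.
- All these excursions have $Y\le K\sqrt L$. This is Chebyshev's inequality with a union bound.
- Phases 2 and 3 take at most $Kn^kL$ iterations. This is Markov's inequality, since $1/\rho=O(n^k)$.

Choose $C_1\ge K+1$. With probability at least $0.7-o(1)\ge1/2$, all of the above happens within $T$ iterations. In that case, all occupied vertices lie within $O(\sqrt L)$ of the segment from $0$ to $N_0\xi$, so the boundary is never approached. The last hub has $k$-th coordinate at least $3L-O(\sqrt L)\ge2L$.

*Hiding a target.* Let $y\in[L,2L]$. In the event just described, consider the first occupied vertex $z$ with $z_k\ge y$. Its parent has $k$-th coordinate below $y$, so $z_k<y+\kappa$. As $z$ is close to the segment and $\kappa\le\sqrt L$, it belongs to

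$$Z(s,y)=\{\text{vertices }z:\ y\le z_k<y+\kappa,\ \ |z_i-s_iy|\le K'\sqrt L\ \text{ for all }i<k\}$$

for a suitable constant $K'$. The runs on $PR_\emptyset$ and $PR_{Z(s,y)}$ agree until a vertex of $Z(s,y)$ is evaluated. This happens after Phase 2, when both colors have been seen, and so it completes the Pareto front. Hence $PR_{Z(s,y)}$ has tuned time at most $T$.

Let $y$ range over $L,L+\kappa,L+2\kappa,\dots$ up to $2L$, and let $s$ range over a grid in $S$ of spacing $3K'/\sqrt L$. This gives $R=\Omega(L^{(k+1)/2}/\kappa)$ pairwise disjoint sets $Z(s,y)$.

Fix the random bits of a black-box algorithm. On $PR_Z$, it makes the same queries as on $PR_\emptyset$ until it first queries $Z$, and it cannot finish earlier. Each query lies in at most one of the $R$ sets. So its running time, averaged over the sets, is at least $R/2$. Averaging over the random bits proves the lemma. □

## 6 Mixing Mutation Operators

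In this section, the low-level heuristics are the following operators for $j=1,\dots,k$:

- **$j$-bit mutation:** flip a uniformly random set of exactly $j$ bits.

For $k=2$, this is the pair studied in [14,18]. On $\Gamma_k$, the edge $a_2a_3$ in direction $j$ has length $j$, and all other edges have length $k$. So for $j<k$, the $j$-th operator controls the speed in direction $j$.

**Theorem 3.** *With uniform selection and elitist acceptance, the $1$-bit to $k$-bit mutation operators are hard to mix.*

*Proof.* We use $\Gamma_k$. Let $W(\alpha)$ be the function of Lemma 4 for $\beta=\gamma=1$, $G=2k$ and $g=2$. It is continuous and positive, and it tends to infinity as $\alpha\to0$. Fix $\alpha_0\in(0,1)$ with $W(\alpha_0)\ge2W(1)$.

For $\alpha_1,\dots,\alpha_{k-1}\in[\alpha_0,1]$ and $\alpha_k=1$, choose $p_j$ proportional to $\alpha_j\binom nj$. Then $\mu_j=\alpha_j/\sum_i\alpha_i\binom ni$ for $j\le k$, and $\mu_j=0$ for $j>k$. These mixtures are regular with $\sigma_A=\sigma_B=1/2$ and $\theta=1$, and their arrays do not depend on $n$. Scaling all rates by a common factor leaves $W$ unchanged, so Lemma 4 gives

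$$\frac{\xi_i}{\xi_k}=\frac{D_i}{D_k}\cdot\frac{W(1)}{W(\alpha_i)}\qquad(i<k).$$

These ratios cover the box $S=\prod_{i<k}[D_i/(2D_k),D_i/D_k]$. By Lemmas 3 and 4, $\xi_k$ is continuous and positive on the compact parameter set, so it is bounded below by a positive constant. Lemma 5 applies. □

**Corollary 1.** *Consider the $1$-bit to $k$-bit mutation operators.*

1. *For all large $T$, there are bi-objective functions of tuned time at most $T$ on which every black-box algorithm has worst-case expected running time $T^{(k+1)/2}/\log^{O(1)}T$. So Theorem 1 is optimal up to polylogarithmic factors.*
2. *Let $T=\lfloor2^{\sqrt n/(4k)}\rfloor$, and consider the functions with $V\le n+4$ and tuned time at most $T$. With one objective, or with parent-aware acceptance and any number of objectives, RMHH needs expected time $O(Tn^{2k})$. With two objectives and elitist acceptance, every black-box algorithm needs expected time $T\cdot2^{\Omega(\sqrt n)}$ in the worst case.*

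*Proof.* For the first claim, take $n=\lceil(4k\log_2T)^2\rceil$ in Theorem 3. The second follows from Theorems 2 and 3. □

## 7 Mixing Selection Mechanisms

In this section, we use two mechanisms for bi-objective problems:

- **$f_1$-greedy selection:** choose the member of $P$ with the largest first objective.
- **$f_2$-greedy selection:** choose the member of $P$ with the largest second objective.

With parent-aware acceptance they are reversible, so Theorem 2 applies. With elitist acceptance, the mixture sets the strength of the pull. The two directions of $\Gamma'$ respond to it differently, because their relays have degrees 2 and 3. For rates supported on edges, Lemma 4 gives

$$\frac{\xi_1}{\xi_2}=\frac{2\,W(\alpha,3\gamma)}{W(\alpha,2\gamma)},\qquad G=4\gamma.\tag{4}$$

**Theorem 4.** *With standard bit mutation and elitist acceptance, $f_1$-greedy and $f_2$-greedy selection are hard to mix.*

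*Proof.* We use $\Gamma'$. Let $p$ be the probability of $f_1$-greedy selection, so that $\sigma_A=p$, $\sigma_B=1-p$ and $\theta=1$. We have $\mu_1\ge1/(en)$ and $\mu_j=\mu_1(n-1)^{1-j}$. At least $\kappa$ bits flip with probability at most $\binom n\kappa n^{-\kappa}\le1/\kappa!$. So the mixtures are regular for $p$ in any compact subinterval of $(0,1)$.

As $n\to\infty$, their arrays converge entrywise, uniformly in $p$, to arrays supported on edges. Up to a common factor, the limit has $\alpha=\beta=p$ and $\gamma=1-p$. As $p\to0$, we have $W(\alpha,d\gamma)\sim4d/p^2$, so (4) tends to 3. As $p\to1$, we have $W(\alpha,d\gamma)\sim(3/2+6/d)/(1-p)$, so (4) tends to $14/9$. Fix $[p_0,p_1]\subset(0,1)$ such that the values of (4) at its two ends lie strictly on opposite sides of $S=[1.9,2.1]$.

The arrays with a given bound form a compact set under entrywise convergence, so $\xi$ is uniformly continuous on it by Lemma 3. Hence $\xi$ converges to its limit uniformly on $[p_0,p_1]$. For large $n$, it follows that $\xi_2$ is bounded below by a positive constant, and that the values of $\xi_1/\xi_2$ at $p_0$ and $p_1$ still enclose $S$. This ratio is continuous in $p$, so it takes every value in $S$. Lemma 5 applies. □

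## 8 Mixing Acceptance Strategies

In this section, we classify the three pairs of acceptance strategies, with uniform selection and standard bit mutation. Strict and parent-aware acceptance are both reversible, so Theorem 2 covers that pair. Theorem 5 shows that elitist and parent-aware acceptance are hard to mix, because their mixture controls how often the two solutions overwrite each other. Theorem 6 shows that the pair mixed in [18], elitist and strict acceptance, is cheap to tune. Its mixture only changes the common speed of all neutral transitions.

**Theorem 5.** *Elitist and parent-aware acceptance are hard to mix.*

*Proof.* We use $\Gamma'$. Let $p$ be the probability of elitist acceptance, so that $\sigma_A=\sigma_B=1/2$ and $\theta=p$. Up to a common factor, the limiting array has $\alpha=1$ and $\beta=\gamma=p$.

As $p\to0$, we have $W(1,dp)\sim(7+4/d)/p$, so (4) tends to $50/27<1.9$. At $p=1$, we have $W(1,2)=52$ and $W(1,3)=683/12$, so (4) equals $683/312>2.1$. Regularity and the passage from the limit to large $n$ are as in the proof of Theorem 4, again with $S=[1.9,2.1]$. □

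**Theorem 6.** *For elitist and strict acceptance, the expected running time of RMHH on any function with $V$ objective vectors and tuned time $T$ is $O(T\sqrt V\log^3T)$.*

*Proof.* By Theorem 1, we may assume $V<T$. Let $q$ be $\varepsilon$-close to $\tilde p$ with $\varepsilon=1/(15\sqrt V)$, and let index 1 denote elitist acceptance. The probability of a neutral transition is proportional to the first entry of the mixture. The probability of an advance does not depend on the mixture.

As in Lemma 2, run GSEMO$_{\tilde p}$ in continuous time at rate 1, but run GSEMO$_q$ at rate $\tilde p_1/q_1\in[e^{-\varepsilon},e^\varepsilon]$. Then neutral transitions have $\delta=0$, so their contributions (1) are nonpositive even without symmetry. Advances have $|\delta|\le\varepsilon/2$ and contribute at most $4\varepsilon^2V$, as before. So the total variation distance at time $\tau=10T$ is at most $\varepsilon\sqrt{2V}<0.1$.

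As in Theorem 2, GSEMO$_q$ covers the front at time $\tau$ with probability at least $0.27$. Its number of iterations has mean at most $10eT$, and so exceeds $300T$ with probability less than $0.1$. Lemma 1 applies. □

## 9 Conclusion

This paper determines the worst-case cost of replacing a tuned mixture of $k$ heuristics by a problem-independent method. For constant $k$, the time rises from $T$ to $T^{(k+1)/2}$, up to polylogarithmic factors. A random mixture with restarts attains this bound, and no use of feedback improves the exponent. With symmetric mutation, fitness-based selection and polynomially many objective vectors, the large overhead has one cause: an offspring may overwrite a solution of equal fitness other than its parent. This cannot happen with one objective, and parent-aware acceptance prevents it with several.

The results have limits. The hard functions are constructed, and their tuned mixtures are only shown to succeed with constant probability per run. Theorem 2 compares with the best mixture of the same reversible heuristics, and changing the acceptance strategy may change the tuned time itself. We do not claim that its polynomial overhead is optimal. For the fair selection mechanisms of [10,18] we prove only the upper bound of Theorem 1, and whether they are hard to mix remains open.
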